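# Who Reports First, and How Much? Nearly Tight Limits on Compressing Propagators for Accountability Attribution

Claude

*Autonomous unpublished manuscript*

## Abstract

The accountability attribution score of Zhang, Du, Ma and Lakkaraju measures the effect of a training stage by passing it through the propagators of all later stages. For a model with $p$ parameters, each propagator has order $p^2$ entries. We determine how far these matrices can be compressed in the worst case.

Each of $N$ later developers publishes one report on a fixed schedule and may read all earlier reports. An auditor must then estimate a score, whose query the developers do not know, to normalized error $\varepsilon\in[p^{-1/2},1/8]$ with probability $2/3$. For non-expansive propagators, the optimal report size is

$$p^2(\varepsilon^2p)^{-1/m}\quad\text{bits},$$

up to a factor $O(\log 2N)$. Here $m-1$ is the largest number of pairwise nonadjacent developers who publish no earlier than both of their neighbors. Reporting in training order gives $m=1$ and size linear in $p$. Compressing the stages separately gives $m=\lceil N/2\rceil$, so logarithmically many stages force $\Omega(p^2)$ bits. The lower bound covers arbitrary randomized encodings and holds on least-squares runs where the score equals the true counterfactual effect. Its proof rests on an entropy inequality for random rotations.

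## 1 Introduction

A deployed model often passes through several hands. One developer pretrains it, others fine-tune it, and another aligns it. To decide whether an early stage caused a given behavior, an auditor must know what the later stages did to that stage's contribution.

Zhang et al. (2025) formalize this question and answer it to first order with the *AA-Score*. The score has the form

$$g^\top P_N\cdots P_1w,$$

where $w$ describes the audited stage, $g$ describes the test behavior, and $P_i$ is the propagator of the $i$-th later stage. The size of the propagators is an obstacle to scaling the method. Zhang et al. suggest layer-wise, block-wise and parameter-subset approximations, as well as distributed computation, and leave large-scale applicability open.

We ask how few bits per stage suffice for *any* such scheme. There is reason to hope for large savings. The auditor needs only one number, and a single propagator has a random sketch of $O(p/\varepsilon^2)$ numbers that answers each query with good probability. We show that sketches of this size cannot be composed. If three developers compress their stages separately, they need order $p^{3/2}/\varepsilon$ bits each. If the middle developer publishes first, order $p/\varepsilon^2$ bits suffice again.

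Our results are worst-case statements for non-expansive propagators and $p^{-1/2}\le\varepsilon\le1/8$:

- We prove a **lower bound for every publication schedule**. It allows arbitrary encodings, shared randomness and unlimited computation (Theorem 4.2).
- We give a **matching estimator**, optimal up to $O(\log 2N)$ in general. For simultaneous reports it is optimal up to a universal constant when $\lceil N/2\rceil\le\log_2(2\varepsilon^2p)$ (Theorem 4.1).
- We obtain the corresponding **trade-off between rounds and bits** when developers talk repeatedly with their neighbors. This lower bound persists, with a slightly smaller exponent, when the query is public (Theorem 4.3).
- We prove an **entropy product inequality** on the sphere, from which the lower bounds follow (Theorem 4.4).

## 2 Related Work

**Trajectory-based attribution.** SGD-Influence (Hara et al., 2019), DVEmb (Wang et al., 2025) and the AA-Score all multiply update Jacobians along a training run. Implementations reduce the dimension by layer-wise computation, random projection or random masking. Deng et al. (2026) analyze the errors caused by optimizer mismatch and linearization. Hu et al. (2026) bound the projection dimension needed for influence functions, which involve a single inverse curvature matrix. Our obstruction comes from composing several matrices, and it remains when linearization is exact.

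**Matrix sketching.** Andoni et al. (2016) show that order $p/\varepsilon^2$ is the right sketch size for answering one query to a positive semidefinite quadratic form. Our case $m=1$ is the analogous fact, and the new lower bounds concern $m\ge2$. Exponents between 1 and 2 are known for linear sketches of even Schatten norms (Li and Woodruff, 2016). Yang (2026) obtains nearly quadratic bounds for other Schatten norms, for linear sketches and turnstile streams. Those results concern a spectral statistic of one matrix, whereas ours concern arbitrary encodings of separately held factors. Our estimator borrows the insertion of independent sketches between factors from Braverman et al. (2018), and uses unbiased rounding as in Alistarh et al. (2017).

**Communication and entropy inequalities.** The importance of speaking order is familiar from pointer chasing (Nisan and Wigderson, 1993). The closest antecedent of our exponent is the $\Omega(n^{1-1/m})$ bound for hidden hypermatching (Verbin and Yu, 2011). For dense $n\times n$ unitary matrices, Arunachalam et al. (2023) prove an $\Omega(\sqrt n)$ bound for the trace of an interleaved product, with two players and unrestricted interaction. Their proof, like that of Klartag and Regev (2011), uses hypercontractivity. We need to handle messages of up to order $n^2$ bits, and we do so with a strong data processing inequality (see Raginsky, 2016). Its proof uses the heat-flow method of Carlen et al. (2004) and Barthe et al. (2011). To our knowledge, the inequality and the resulting bounds for $m\ge2$ are new.

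## 3 Preliminaries

### 3.1 Optimization Dynamics and Stage Propagators

Training acts on a state $\xi_k=(\theta_k,v_k)\in\mathbb R^{2p}$ by

$$v_{k+1}=\mu v_k+\nabla\mathcal L_k(\theta_k)+\lambda\theta_k,\qquad \theta_{k+1}=\theta_k-\eta_kv_{k+1}.$$

Let $M_k$ be the Jacobian of step $k$ on the observed run. Fix boundaries $k_0<\dots<k_N=K$. Stage $i\ge1$ consists of steps $k_{i-1},\dots,k_i-1$, and its propagator is $P_i=M_{k_i-1}\cdots M_{k_{i-1}}$.

The audited stage is a set $S$ of steps before $k_0$. For a performance function $\gamma$, its causal effect $\tau$ is $\gamma(\theta_K)$ minus the performance obtained when $S$ is skipped. The AA-Score of Zhang et al. (2025) is

$$\hat\tau=g^\top P_N\cdots P_1w,\qquad g=(\nabla\gamma(\theta_K),0),\qquad w=\sum_{k\in S}M_{k_0-1}\cdots M_{k+1}(\xi_{k+1}-\xi_k).$$

We call a run *stable* if $\|P_i\|\le1$ for all $i$. Zhang et al. assume $\|M_k\|\le e^{\eta_k\Lambda}$. Under that assumption, rescaling the propagators extends our upper bounds, with the error multiplied by $\exp(\Lambda\sum_{k\ge k_0}\eta_k)$.

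### 3.2 Entropy on the Sphere and the Rotation Group

Let $\sigma$ be the uniform probability measure on $\mathbb S^{n-1}$, and let $dR$ be Haar probability measure on $SO(n)$. For a probability density $f$ with respect to either measure, put

$$\operatorname{Ent}(f)=\int\phi(f),\qquad \phi(t)=t\ln t-t+1\ge0.$$

This is the relative entropy from the uniform law. For a random variable $X$, we write $\operatorname{Ent}(X)$ for the entropy of its density.

For functions on the sphere, define

$$(f\star h)(R)=\int f(Rx)h(x)\,d\sigma(x).$$

If $f$ and $h$ are densities, then $f\star h$ is a density on $SO(n)$. Since $(h\star f)(R)=(f\star h)(R^{-1})$, its entropy is symmetric in $f$ and $h$.

## 4 A Framework for Attribution from Reports

### 4.1 Problem Formalization: The Cost of a Report

Developer $i\in\{1,\dots,N\}$ holds the complete log of stage $i$, including its data, hyperparameters and states. The auditor holds the query $(g,w)$. All parties share random coins and have unlimited computation.

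**Definition 4.1 (Reporting protocol).** A *schedule* is a fixed list of times $t_1,\dots,t_N$. At time $t_i$, developer $i$ publishes one report of $b$ bits. The report is a measurable function of its log, the coins, and all reports published strictly earlier. The auditor reads every report and outputs $\tilde\tau$. The protocol has *cost* $b$. It is *$\varepsilon$-accurate* if, for every stable run and query,

$$\Pr\big[\,|\tilde\tau-\hat\tau|\le\varepsilon\|g\|\|w\|\,\big]\ge 2/3 .$$

**Definition 4.2 (Block number).** An index $l$ with $1<l<N$ is a *peak* if $t_l\ge\max(t_{l-1},t_{l+1})$. The *block number* $m$ is one plus the largest number of pairwise nonadjacent peaks.

A largest such set $l_1<\dots<l_{m-1}$ is found greedily. Put $l_0=0$, and let $l_j$ be the first peak that is at least $l_{j-1}+2$. Splitting the stages after each $l_j$ gives $m$ blocks, none with a peak in its interior.

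At an interior index $l$ of a block, $t_l\ge t_{l-1}$ therefore implies $t_{l+1}>t_l$. So each block has a *cut* from which the times strictly increase outward on both sides. One side may be empty.

Throughout, we assume $p^{-1/2}\le\varepsilon\le1/8$ and write

$$\mathcal B_m=p^2(\varepsilon^2p)^{-1/m}.$$

### 4.2 Estimating the Score from Reports

Let $r$ be the number of distinct times in the schedule. Each side of a cut then has at most $r$ stages. Let $\mathcal Q$ round each entry of a matrix, independently and without bias, to one of the two nearest multiples of $1/r$.

**Estimator 4.1 (Propagator of a block).** Draw a shared matrix $\Omega\in\{\pm1\}^{2p\times q}$ of independent uniform signs.

- Starting from $Y=\Omega$ and moving forward from the cut, each developer $i$ replaces $Y$ by $\mathcal Q(P_iY)$ and publishes the result.
- Starting from $X=\Omega$ and moving backward from the cut, each developer $i$ replaces $X$ by $\mathcal Q(P_i^\top X)$ and publishes the result.

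The final matrices give the estimate $\widehat T=YX^\top/q$ of the block's propagator.

**Estimator 4.2 (Effect of a stage).** Apply Estimator 4.1 independently to the $m$ blocks, and output $\tilde\tau=g^\top\widehat T_m\cdots\widehat T_1w$.

**Theorem 4.1 (Upper bound).** For every schedule, there is an $\varepsilon$-accurate protocol of cost $O(\mathcal B_m\log 2N)$. If $m\le\log_2(2\varepsilon^2p)$, then Estimator 4.2 with $q=\lceil48p(\varepsilon^2p)^{-1/m}\rceil$ is $\varepsilon$-accurate and has cost $O(\mathcal B_m\log 2r)$.

The proof is in Appendix A. Each additional block multiplies the variance bound by about $p/q$, because its sketch also acts on the noise of the earlier sketches.

### 4.3 Optimality of the Estimators

No other encoding avoids this loss.

**Theorem 4.2 (Lower bound).** There is a universal $c>0$ such that, for every schedule, every $\varepsilon$-accurate protocol has cost at least $c\,\mathcal B_m$.

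This holds even if accuracy is required only on least-squares runs with $\eta_k=1$, $\mu=\lambda=0$, $\|M_k\|\le1$, $10N$ steps per later stage, a single audited step, and linear $\gamma$. On these runs, $\hat\tau=\tau$.

The hard runs are in the most favorable regime of the error analysis of Zhang et al. Their Hessians are constant, their instability constant is zero, and they have no Taylor remainder. The bound therefore applies equally to higher-order estimators of the true effect.

We next allow repeated communication along the pipeline. In an *$r$-round neighbor protocol*, developers exchange messages with their immediate neighbors for $r-1$ synchronous rounds, and report to the auditor in round $r$. Message lengths are fixed, and the cost is the largest total number of bits sent by one developer. The case $r=1$ is simultaneous reporting.

**Theorem 4.3 (Rounds and bits).** Let $m=\lceil N/(2r)\rceil$. The bounds of Theorems 4.1 and 4.2 hold for $r$-round neighbor protocols. If $m\ge2$, the lower bound $c\,\mathcal B_{m-1}$ holds even when $g$ and $w$ are fixed and known to everyone.

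The lower bounds come from the following inequality.

**Theorem 4.4 (Entropy product inequality).** There is a universal $C_0$ such that, for $n\ge3$ and all densities $f,h$ of finite entropy on $\mathbb S^{n-1}$,

$$\operatorname{Ent}(f\star h)\le\frac{C_0}{n}\operatorname{Ent}(f)\operatorname{Ent}(h).$$

The order $1/n$ is optimal. If $f=h$ is uniform on the hemisphere $x_1>0$, then $f\star h=1+\frac2\pi\arcsin R_{11}$, whose entropy has order $1/n$.

We prove Theorem 4.4 in Appendix B and the lower bounds in Appendix C. In the hard instance, training stages implement random rotations in dimension $n\approx p/2$. The sign of the effect is carried by $O(\varepsilon^2p)$ nats of information. Each peak applies a rotation that its neighbors do not know when they report, so they cannot align their summaries. Theorem 4.4 then shows that each of $m$ reports passes on at most an $O(b/p^2)$ fraction of the information. Recovering the sign requires $\varepsilon^2p\,(Cb/p^2)^m\gtrsim1$.

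### 4.4 Computational Considerations

Estimator 4.1 never forms a propagator. Each developer pushes $q$ vectors forward or backward through its stage, using $q$ Hessian–vector products per step. The auditor answers a query with $O(mpq)$ arithmetic operations. The reports do not depend on the query, so they can be reused.

## 5 Examples

**Publication order.** The table evaluates $\mathcal B_m$ for several schedules.

| Schedule | $m$ | $\mathcal B_m$ |
|---|---|---|
| Training order or its reverse | $1$ | $p/\varepsilon^2$ |
| Three stages, middle one first | $1$ | $p/\varepsilon^2$ |
| Three stages, middle one last | $2$ | $p^{3/2}/\varepsilon$ |
| Three or four stages, simultaneous | $2$ | $p^{3/2}/\varepsilon$ |
| Five or six stages, simultaneous | $3$ | $p^{5/3}/\varepsilon^{2/3}$ |
| At least $2\log_2p$ stages, simultaneous | $\ge\log_2p$ | $\Theta(p^2)$ |

A schedule with $r$ distinct times has blocks of length at most $2r$. Hence $m\ge\lceil N/(2r)\rceil$, even though every report is public.

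**Structured approximations.** The layer-wise method of Zhang et al. replaces each $M_k$ by a block-diagonal matrix. With layer sizes $p_l$, the product over a stage has $4\sum_lp_l^2$ entries. Stored at $\beta$ bits per entry, these products form a simultaneous protocol. Thus $\varepsilon$-accuracy requires

$$\beta\sum_lp_l^2=\Omega\big(\mathcal B_{\lceil N/2\rceil}\big).$$

The same reasoning covers block-wise approximations, parameter subsets, shared random projections, low-rank factorizations, and surrogates learned from a stage's own log. Whatever form separately computed summaries take, they need $\Omega(p^2)$ bits in the worst case, already for $\varepsilon=1/8$ and runs of $O(\log^2p)$ steps.

## 6 Discussion and Limitations

The results identify where worst-case savings are available. Passing $O(\varepsilon^{-2})$ probe vectors along with each checkpoint gives reports of size linear in $p$. If many developers instead document their stages separately, no encoding saves more than a constant factor over $p^2$ bits.

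There are several limitations. The hard runs use adversarial batches of size $p$, and propagators in practice may have useful structure. The lower bound uses the optimizer with zero momentum and weight decay, and its constant is small and not optimized. The upper bound assumes honest developers and holds for each fixed query. It approximates the AA-Score, so it inherits that score's linearization error. Finally, we do not treat adaptive schedules, or protocols in which every developer broadcasts in every round.

## 7 Conclusion

For stable runs and fixed schedules, we determined the report size needed for accountability attribution up to a logarithmic factor in the number of stages. The exponent depends on the schedule only through its block number. It rises from linear to quadratic in $p$ as more developers report without hearing from their neighbors.

## Impact Statement

These results may help in designing disclosure requirements for models with several developers. They show that short, separately prepared reports can leave even the sign of a stage's effect undetermined. They do not show that any particular audit is wrong.

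## Appendix A Analysis of Estimators 4.1 and 4.2

Put $d=2p$, and assume by homogeneity that $\|g\|=\|w\|=1$.

**Lemma A.1.** Let $\widehat T_1,\dots,\widehat T_m$ be independent random $d\times d$ matrices with $\|\mathbb E\widehat T_j\|\le1$. Suppose that $\operatorname{Var}(a^\top\widehat T_ja')\le s$ for all unit vectors $a,a'$. Then

$$\operatorname{Var}(g^\top\widehat T_m\cdots\widehat T_1w)\le\frac{(1+sd)^m-1}{d}.$$

*Proof.* Let $z_j=\widehat T_j\cdots\widehat T_1w$ and $c_j=\|\operatorname{Cov}(z_j)\|$, so that $c_0=0$. We have $\mathbb E\|z_j\|^2\le1+dc_j$. The law of total variance, conditioning on $z_{j-1}$, gives

$$c_j\le c_{j-1}+s(1+dc_{j-1}).$$

Equivalently, $1+dc_j\le(1+sd)(1+dc_{j-1})$. Iterating proves the claim. ∎

By Chebyshev's inequality, a product of $m$ such unbiased estimates is $\varepsilon$-accurate whenever

$$(1+sd)^m\le1+\tfrac23\varepsilon^2p. \tag{1}$$

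We also use the count

$$\#\{z\in\mathbb Z^D:\|z\|_1\le LD\}\le2^D\binom{\lfloor LD\rfloor+D}{D}\le(2e(L+1))^D. \tag{2}$$

*Proof of Theorem 4.1.*

**Variance of one block.** Write the block's propagator as $T^+T^-$, where $T^-$ and $T^+$ are the products before and after the cut. Let $\omega,x,y$ be corresponding columns of $\Omega$ and of the final $X$ and $Y$.

Given $\omega$, the vectors $y$ and $x$ are independent, with means $T^+\omega$ and $(T^-)^\top\omega$. Hence $\mathbb E[yx^\top]=T^+T^-$.

On each side, the rounding errors are martingale differences with conditional covariance at most $I/(4r^2)$. There are at most $r$ of them, and they are multiplied by contractions. So the covariances of $x$ and $y$ given $\omega$ are at most $I/4$.

A linear form in $\omega$ with coefficient norm at most 1 has fourth moment at most 3. For unit $a,a'$, Cauchy–Schwarz therefore gives

$$\mathbb E(a^\top yx^\top a')^2\le\mathbb E\Big[\big((a^\top T^+\omega)^2+\tfrac14\big)\big((\omega^\top T^-a')^2+\tfrac14\big)\Big]\le3+\tfrac12+\tfrac1{16}<4.$$

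The columns are independent, so Lemma A.1 applies with $s=4/q$.

**Accuracy.** Put $E=\varepsilon^2p$ and $u=(1+2E/3)^{1/m}$. Suppose $m\le\log_2(2E)$. Since $1+2E/3\ge\sqrt{2E}$, we have $u\ge\sqrt2$. Therefore

$$u-1\ge u/4\ge E^{1/m}/6\ge8p/q=sd,$$

which is (1).

**Cost.** Each rounding moves a column by at most $\sqrt d/r$, so every published column has norm at most $2\sqrt d$. Multiplied by $r$, it is an integer vector of $\ell_1$-norm at most $2rd$. By (2), a report needs $O(qd\log2r)=O(\mathcal B_m\log2r)$ bits.

**Large $m$.** If $m>\log_2(2E)$, then $\mathcal B_m\ge p^2/2$. In this case each developer rounds the entries of $P_i$, independently and without bias, to multiples of $(Nd)^{-1/2}$.

Lemma A.1 applies to these $N$ factors with $s=1/(4Nd)$. Condition (1) holds with $N$ in place of $m$, because $e^{1/4}<5/3$. Since $\|P_i\|_F\le\sqrt d$, the resulting integer matrix has entrywise $\ell_1$-norm at most $d^2(\sqrt N+1)$. By (2), the cost is $O(p^2\log2N)$. ∎

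For the upper bound in Theorem 4.3, use $\lceil N/(2r)\rceil$ blocks of length at most $2r$, each cut in the middle. Each developer passes its matrix to its outer neighbor, and the outermost developers report to the auditor. The analysis is unchanged. If $r>N$, use only $N$ rounds.

## Appendix B The Entropy Product Inequality

We first treat bounded densities by heat flow. We then remove the boundedness assumption by decomposing a density according to its level sets.

### B.1 Bounded Densities

For a density $f\ge1/2$, write $\chi(f)=\int(f-1)^2/f\,d\sigma$.

**Lemma B.1.** Let $\kappa,\kappa'\ge1$. If the densities $f$ and $h$ take values in $[\frac12,e^{\kappa}]$ and $[\frac12,e^{\kappa'}]$ respectively, then

$$\operatorname{Ent}(f\star h)\le\frac{104}{n}\,\kappa\chi(f)\,\kappa'\chi(h).$$

*Proof.* By symmetry, assume $\kappa\ge\kappa'$.

**Heat flow.** For $i<j$, let $E_{ij}=e_ie_j^\top-e_je_i^\top$. Define derivatives on the sphere and on the group by

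$$L_{ij}h(x)=\tfrac{d}{dt}h(e^{tE_{ij}}x)\big|_{t=0},\qquad D_{ij}F(R)=\tfrac{d}{dt}F(Re^{tE_{ij}})\big|_{t=0}.$$

The spherical Laplacian is $\Delta=\sum_{i<j}L_{ij}^2$. For $s>0$, put $h_s=e^{s\Delta}h$ and $F_s=f\star h_s$. Both functions are smooth and take values in $[\frac12,e^\kappa]$.

A change of variables gives $D_{ij}F_s=-f\star L_{ij}h_s$. Applying this twice shows that $\partial_sF_s=\sum_{i<j}D_{ij}^2F_s$.

In $L^2$, $h_s$ tends to $h$ as $s\to0$ and to $1$ as $s\to\infty$. Differentiating the entropies in $s$ and integrating by parts gives

$$\operatorname{Ent}(h)=\int_0^\infty\!\!\int\frac{\|\nabla h_s\|^2}{h_s}\,d\sigma\,ds,\qquad
\operatorname{Ent}(f\star h)=\int_0^\infty\!\!\int\frac{\sum_{i<j}(D_{ij}F_s)^2}{F_s}\,dR\,ds. \tag{3}$$

Here $\nabla$ is the spherical gradient.

**A second-moment bound.** Fix $R$, $s$ and a unit vector $a$. For every $l\ge1$,

$$\int\langle a,x\rangle^{2l}d\sigma=\frac{(2l-1)!!}{n(n+2)\cdots(n+2l-2)}\le\frac{(2l-1)!!}{n^l}.$$

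Comparison with a Gaussian gives $\int e^{n\langle a,x\rangle^2/4}d\sigma\le\sqrt2$.

The probability density $\pi(x)=f(Rx)h_s(x)/F_s(R)$ is at most $2e^{2\kappa}$. By Jensen's inequality,

$$\frac n4\int\langle a,x\rangle^2\pi\,d\sigma\le\ln\int e^{n\langle a,x\rangle^2/4}\pi\,d\sigma\le\ln(2\sqrt2\,e^{2\kappa}).$$

Since $\kappa\ge1$, it follows that

$$\int\langle a,x\rangle^2f(Rx)h_s(x)\,d\sigma\le\frac{13\kappa}{n}F_s(R). \tag{4}$$

**Comparing the integrands in (3).** We have $L_{ij}h_s=(\nabla h_s)_ix_j-(\nabla h_s)_jx_i$ and $\int L_{ij}h_s\,d\sigma=0$. Hence $D_{ij}F_s(R)=W_{ji}-W_{ij}$, where

$$W=\int(f(Rx)-1)\,\nabla h_s(x)\,x^\top d\sigma(x).$$

In particular, $\sum_{i<j}(D_{ij}F_s)^2\le2\|W\|_F^2$.

For every unit $a$, Cauchy–Schwarz and (4) give

$$(Wa)_i^2\le\frac{13\kappa}{n}F_s(R)\int\frac{(f(Rx)-1)^2}{f(Rx)}\,\frac{(\nabla h_s)_i^2}{h_s}\,d\sigma.$$

Take the supremum over $a$ separately for each row $i$, and sum over the rows. This yields

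$$\frac{\sum_{i<j}(D_{ij}F_s)^2}{F_s}(R)\le\frac{26\kappa}{n}\int\frac{(f(Rx)-1)^2}{f(Rx)}\,\frac{\|\nabla h_s\|^2}{h_s}\,d\sigma.$$

For fixed $x$, the point $Rx$ is uniform when $R$ is Haar. Integrating over $R$ and $s$ and using (3), we obtain

$$\operatorname{Ent}(f\star h)\le\frac{26\kappa}{n}\chi(f)\operatorname{Ent}(h).$$

It remains to bound $\operatorname{Ent}(h)$. For $0<t\le2$, we have $\phi(t)\le(t-1)^2\le2(t-1)^2/t$. For $2\le t\le e^{\kappa'}$, we have $\phi(t)\le\kappa't\le4\kappa'(t-1)^2/t$. Thus $\operatorname{Ent}(h)\le4\kappa'\chi(h)$. ∎

### B.2 General Densities

**Lemma B.2.** For every density $f$, the density $\tilde f=1+(f-1)/11$ is a convex combination $\sum_{j\ge0}\alpha_jf_j$ of densities. Here $f_0=1$, each $f_j$ with $j\ge1$ takes values in $[\frac12,e^{2j}]$, and

$$\sum_{j\ge1}\alpha_j\,2j\,\chi(f_j)\le2\operatorname{Ent}(f).$$

*Proof.* Define

$$a_1=(f-1)\mathbf 1_{\{f<4\}},\qquad\beta_1=8,$$

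$$a_j=(f-1)\mathbf 1_{\{2^j\le f<2^{j+1}\}},\qquad\beta_j=2\textstyle\int a_j+2^{-j}\qquad(j\ge2).$$

Put $f_j=1+(a_j-\int a_j)/\beta_j$. Then $f_1\in[\frac12,\frac32]$. For $j\ge2$, we have $\frac12\le f_j\le1+2^{2j+1}\le e^{2j}$.

Since $\sum_{j\ge2}\int a_j\le1$, we have $\sum_j\beta_j\le11$. Also $\sum_j\beta_j(f_j-1)=f-1$. So we may take $\alpha_j=\beta_j/11$ and give the remaining weight to $f_0$.

On $[0,4]$ we have $\phi(t)\ge(t-1)^2/8$. Therefore

$$\beta_1\chi(f_1)\le\tfrac14\int a_1^2\le2\int_{\{f<4\}}\phi(f).$$

For $t\ge1/2$ we have $(t-1)^2/t\le|t-1|$. For $t\ge1$, concavity of the logarithm gives $\phi(t)=\int_1^t\ln u\,du\ge\frac12(t-1)\ln t$. Hence, for $j\ge2$,

$$j\beta_j\chi(f_j)\le2j\int a_j\le6\int_{\{2^j\le f<2^{j+1}\}}\phi(f).$$

Summing gives $\sum_jj\beta_j\chi(f_j)\le6\operatorname{Ent}(f)$, which implies the claim. ∎

*Proof of Theorem 4.4.* Decompose $\tilde f=\sum\alpha_jf_j$ and $\tilde h=\sum\alpha'_lh_l$ by Lemma B.2. If $j=0$ or $l=0$, then $f_j\star h_l=1$. Convexity of entropy and Lemma B.1 give

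$$\operatorname{Ent}(\tilde f\star\tilde h)\le\sum_{j,l\ge1}\alpha_j\alpha'_l\operatorname{Ent}(f_j\star h_l)\le\frac{416}{n}\operatorname{Ent}(f)\operatorname{Ent}(h).$$

By bilinearity, $\tilde f\star\tilde h=1+(f\star h-1)/121$. To undo this scaling, use Taylor's formula

$$\phi(1+x)=x^2\int_0^1\frac{1-u}{1+ux}\,du.$$

The integral decreases in $x$, and it lies in $[\frac12,1]$ for $-1\le x\le0$. Thus $\phi(1+x)\le2\cdot121^2\,\phi(1+x/121)$ for all $x\ge-1$. The theorem follows with $C_0=832\cdot121^2$. ∎

## Appendix C Lower Bounds for Stage Effect Estimation

Let $n=\lfloor p/2\rfloor$. Our assumptions on $\varepsilon$ imply $n\ge32$. We work in $\mathbb R^n\oplus\mathbb R^n$, and leave one coordinate at zero if $p$ is odd.

### C.1 Least-Squares Stages Implement Rotations

We rotate a vector by projecting it onto a slowly turning subspace. This device is classical (Aharonov and Vardi, 1980), and related constructions appear in continual regression (Evron et al., 2022).

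For an orthogonal projection $Q$, consider the least-squares loss $\frac12\|(I-Q)\theta\|^2$. With $\eta=1$ and $\mu=\lambda=0$, one step on this loss is the linear map

$$(\theta,v)\mapsto(Q\theta,(I-Q)\theta),$$

which has norm 1.

For $A\in SO(n)$, define

$$\Gamma_{A,\alpha}x=(\cos\alpha\;x,\ \sin\alpha\;Ax),\qquad Q_{A,\alpha}=\Gamma_{A,\alpha}\Gamma_{A,\alpha}^\top.$$

Since $\Gamma_{A,\alpha}^\top\Gamma_{A,\alpha'}=\cos(\alpha-\alpha')I$, each $Q_{A,\alpha}$ is an orthogonal projection.

Put $s=5N$ and $\alpha_j=j\pi/(2s)$. The *stage for $A$* consists of the $10N$ steps with projections

$$Q_{A,\alpha_1},\dots,Q_{A,\alpha_s},\quad Q_{I,\alpha_{s-1}},\dots,Q_{I,\alpha_0}.$$

Its first half sends the parameter $(x,0)$ to $\cos^s(\pi/2s)\,(0,Ax)$. Its second half sends this to $\cos^{2s}(\pi/2s)\,(Ax,0)$. Over $N$ stages, the scalar factor is

$$\rho=\cos^{2sN}(\pi/2s)\ge1-\frac{\pi^2N}{4s}>\frac12 .$$

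Now fix unit vectors $z,z'\in\mathbb R^n$, and start from $\theta_0=(-z,0)$ and $v_0=0$. Step 0 uses $Q=0$, and step 1 uses $Q=I$. Set

$$S=\{0\},\qquad k_0=2,\qquad\gamma(\theta)=\langle(z',0),\theta\rangle.$$

Then $w=(-\theta_0,0)$, and $\|g\|=\|w\|=1$.

The observed state is zero from time $k_0$ onward. So each developer's log depends only on its own rotation. All updates and $\gamma$ are linear, and only one step is skipped, so the AA-Score is exact. If $U$ is the ordered product of the $N$ rotations, then

$$\tau=\hat\tau=\rho\,\langle z',Uz\rangle. \tag{5}$$

### C.2 Information Carried by a Partly Known Rotation

Let $U$ be a random rotation with bounded density, and let $x\sim\sigma$ be independent of $U$. Write $G_U(x,y)$ for the density of $(x,Ux)$ with respect to $\sigma\otimes\sigma$. Both marginals are uniform. Define

$$J(U)=\iint\phi(G_U)=\int\operatorname{Ent}\big(G_U(x,\cdot)\big)\,d\sigma(x)=\int\operatorname{Ent}\big(G_U(\cdot,y)\big)\,d\sigma(y).$$

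**Lemma C.1.** Let $U,U'\in SO(n)$ and $u\in\mathbb S^{n-1}$ be independent, with bounded densities. Then:

(a) $J(U)\le\frac2n\operatorname{Ent}(U)$.

(b) $\int J(U'RU)\,dR\le\frac{C_0}{n}J(U')J(U)$.

(c) $\int\operatorname{Ent}(URu)\,dR\le\frac{C_0}{n}J(U)\operatorname{Ent}(u)$.

*Proof.* For (a), we use an inequality of Barthe et al. (2011, Theorem 6 and Proposition 9 in the arXiv version). For every orthonormal basis $x_1,\dots,x_n$ and all nonnegative measurable functions $f_i$ on the sphere,

$$\int\prod_if_i(Rx_i)^{1/2}\,dR\le\prod_i\Big(\int f_i\,d\sigma\Big)^{1/2}.$$

Let $f_i$ be the density of $Ux_i$, and put $\psi(R)=\frac12\sum_i\ln f_i(Rx_i)$. Then $\int e^\psi dR\le1$. The Gibbs inequality $\mathbb E\psi(U)\le\operatorname{Ent}(U)+\ln\int e^\psi dR$ gives

$$\sum_i\operatorname{Ent}(Ux_i)\le2\operatorname{Ent}(U).$$

Averaging over a uniformly random basis proves (a).

For (b), composing the transition densities gives

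$$G_{U'RU}(x,y)=\int G_U(x,z)\,G_{U'}(Rz,y)\,d\sigma(z)=\big(G_{U'}(\cdot,y)\star G_U(x,\cdot)\big)(R).$$

Apply Theorem 4.4 for almost every $(x,y)$, and integrate over $x$ and $y$.

For (c), let $h$ be the density of $u$. The density of $URu$ at $y$ is $(G_U(\cdot,y)\star h)(R)$. Apply Theorem 4.4 and integrate over $y$. ∎

### C.3 The Hard Distribution

Choose positions

$$i_1<l_1<i_2<\dots<l_{m-1}<i_m$$

in $\{1,\dots,N\}$. Let $A_1,\dots,A_m$ and $R_0,\dots,R_{m-1}$ be independent Haar rotations. Developer $i_j$ receives the stage for $A_j$, and developer $l_j$ receives the stage for $R_j$. Every other developer receives the stage for $I$. Thus

$$U=A_mR_{m-1}A_{m-1}\cdots R_1A_1.$$

Independently, draw a uniform sign $\zeta$ and a uniform point $u$ in the cap $\{u_1\ge2\varepsilon\}$. Set

$$y=UR_0u,\qquad z=R_0e_1,\qquad z'=\zeta y.$$

By (5), $\tau=\rho\zeta u_1$. So $|\tau|>\varepsilon$, and any estimate with error at most $\varepsilon$ has sign $\zeta$.

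We will need the bound

$$\operatorname{Ent}(u)\le12\varepsilon^2p. \tag{6}$$

To prove it, put $a=2\varepsilon$, so that $a\le1/4$ and $a^2n\ge1$. Under $\sigma$, the first coordinate has density proportional to $(1-t^2)^{(n-3)/2}$. The normalizing integral is at most $\sqrt{2\pi/(n-3)}\le4/\sqrt n$. On $[a,2a]$, the integrand is at least $e^{-4a^2n}$. The cap therefore has measure at least $\frac14a\sqrt n\,e^{-4a^2n}\ge e^{-6a^2n}$, which gives (6).

Let $Z_j$ denote all the bits sent by developer $i_j$.

**Proposition C.2.** Consider a protocol of cost $b$ that recovers $\zeta$ with probability at least $2/3$. Suppose that $Z_1,\dots,Z_m,R_1,\dots,R_{m-1}$ can be arranged in a fixed order, forming a list $V$, such that the following hold for every value of the coins:

1. $R_j$ comes after both $Z_j$ and $Z_{j+1}$.
2. $Z_j$ is a function of $A_j$ and the earlier items in the list.
3. The auditor's output is a function of $(V,R_0,\zeta y)$.

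Then $b\ge c\,\mathcal B_m$ for a universal $c>0$.

*Proof.* By averaging, fix the coins so that the success probability is still at least $2/3$. Put $\delta=2C_0b/n^2$. We reveal the items of $V$ in order.

**Conditional laws.** By condition 2, each step reveals either an independent Haar rotation $R_j$ or a function of a single $A_j$. The function is determined by the history. So, given the history, the $A_j$ remain independent. Each $A_j$ is Haar until $Z_j$ is revealed. Afterward it is almost surely Haar conditioned on a set of positive measure, and so has bounded density.

**A potential.** Break the word $A_mR_{m-1}\cdots R_1A_1$ into segments at the unrevealed rotations $R_j$. If $Z_j$ is unrevealed, then $A_j$ forms a segment by itself, by condition 1. Give such a segment weight $\delta$. Give every other segment weight $\frac{C_0}{n}J(\cdot)$, evaluated at the conditional law of its product.

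Let $\Phi$ be the product of the weights. Initially $\Phi=\delta^m$. We check that $\Phi$ is a supermartingale.

- *Revealing $Z_j$* changes only the weight of $A_j$. An outcome of conditional probability $\pi$ gives $\operatorname{Ent}(A_j)=\ln(1/\pi)$. There are at most $2^b$ outcomes, so the expected entropy is at most $b$. By Lemma C.1(a), the expected new weight is at most $\delta$.
- *Revealing $R_j$* merges two segments. By condition 1, both have weights of the form $\frac{C_0}{n}J(\cdot)$. By Lemma C.1(b), the expected weight of the merged segment is at most the product of the two old weights.

At the end there is one segment, so

$$\mathbb E\Big[\frac{C_0}{n}J(U\mid V)\Big]\le\delta^m .$$

The variables $R_0$ and $u$ are independent of $(U,V)$. Lemma C.1(c) and (6) therefore give

$$\mathcal I:=\mathbb E\operatorname{Ent}(y\mid V,R_0)\le12\varepsilon^2p\,\delta^m .$$

**Recovering the sign.** By Pinsker's inequality, the law of $(V,R_0,y)$ is within total variation distance $\sqrt{\mathcal I/2}$ of $\operatorname{Law}(V,R_0)\otimes\sigma$. The same is true of $(V,R_0,-y)$, because $\sigma$ is symmetric.

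By condition 3, the success probability is at most $\frac12+\sqrt{\mathcal I/2}$. Hence $\mathcal I\ge1/18$, and

$$b\ge\frac{n^2}{2C_0}\,(216\,\varepsilon^2p)^{-1/m}.$$

Since $n\ge p/3$ and $216^{-1/m}\ge1/216$, the claim follows. ∎

### C.4 Proofs of Theorems 4.2 and 4.3

*Proof of Theorem 4.2.* Let $l_1<\dots<l_{m-1}$ be pairwise nonadjacent peaks, and put $l_0=0$ and $l_m=N+1$. There is at least one index strictly between $l_{j-1}$ and $l_j$. Among these indices, let $i_j$ have the earliest time. For $1\le j<m$,

$$t_{i_j}\le t_{l_j-1}\le t_{l_j},\qquad t_{i_{j+1}}\le t_{l_j+1}\le t_{l_j}.$$

Order the items $Z_j$ and $R_j$ by the publication times of their developers, placing the $Z$'s first in a tie. The inequalities above give condition 1.

All other developers have fixed logs. By induction on time, the reports published before any given time are determined by the items belonging to earlier times. This gives condition 2, and it shows that $V$ determines every report. The query is determined by $(R_0,\zeta y)$, so condition 3 holds as well. Proposition C.2 completes the proof. ∎

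*Proof of the lower bounds in Theorem 4.3.* By induction on the round, a message sent in round $k$ depends only on the logs within distance $k-1$ of its sender.

Take $i_j=1+2r(j-1)$ and $l_j=i_j+r$. These positions exist because $2r(m-1)<N$. The only random log within distance $r-1$ of $i_j$ is its own, so $Z_j$ is a function of $A_j$ alone.

List all the $Z_j$ first and then all the $R_j$. Conditions 1 and 2 hold. The list determines the messages sent by the developers $i_j$ and the logs of everyone else. By induction on the round, it determines all messages, which gives condition 3. Proposition C.2 yields $b\ge c\,\mathcal B_m$.

For a public query, use the hard distribution with $m-1$ in place of $m$, at positions

$$i_j=r+1+2r(j-1)\quad(1\le j\le m-1),\qquad l_j=i_j+r\quad(1\le j\le m-2).$$

Note that $i_{m-1}\le N-r$. Define $U$ and $y$ from these positions as before, and make three changes:

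- Set $z=z'=e_1$.
- Give developer 1 the stage for $R_0$.
- Give developer $N$ the stage for a rotation $O$, chosen as a measurable function of $\zeta y$, with $O(\zeta y)=e_1$.

The query is now fixed. By (5), the effect is still

$$\rho\,\langle e_1,OUR_0e_1\rangle=\rho\zeta u_1.$$

Developers 1 and $N$ are at distance at least $r$ from every $i_j$, so each $Z_j$ is still a function of $A_j$ alone. Their logs are determined by $(R_0,\zeta y)$, so condition 3 still holds. The proof of Proposition C.2 applies unchanged and gives $b\ge c\,\mathcal B_{m-1}$. ∎
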